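# Worst-Case Loss of Accuracy in CANDECOMP/PARAFAC Decomposition of Reshaped Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CANDECOMP/PARAFAC (CP) decomposition of high order is often computed by merging modes and decomposing the reshaped tensor. This can increase the Cramér-Rao lower bound (CRLB) on the factors. This paper determines, up to logarithmic factors, the order to which a real tensor observed in white Gaussian noise can always be reshaped with a prescribed small loss. For an absolute constant $C$ and $M\ge CR^2\log^6R$, every stable decomposition of rank $R\ge2$ has a reshaping of order at most $M$ that increases the whole CRLB matrix by a factor of at most $1+CR^2\log^6R/M$. The reshaping depends on the true factors, but the bound is independent of the original order, the dimensions and the collinearity of the factors. In the same range of $M$, a factor $1+\Omega(R^2/M)$ for the CRLB matrix is sometimes unavoidable. Stability alone can always be kept at order at most $2R-1$, and it sometimes requires order $R+1$.

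**Index Terms:** canonical polyadic decomposition; Cramér-Rao lower bound; tensor reshaping; stability; strong subadditivity

## I. Introduction

Merging several modes of a tensor into one turns a CP decomposition into a CP decomposition of lower order. The reshaped problem is easier, but it ignores the Kronecker structure of the merged factors and is therefore more sensitive to noise.

Tichavský, Phan and Koldovský [1] measured this effect by the Cramér-Rao-induced bound (CRIB) on the squared angular error of a factor. They found a loss of about 11 dB in a rank-2 example, and a lossless reshaping for the first factor matrix when the first two have orthogonal columns. Phan, Tichavský and Cichocki [2] treated further structured cases of orders 4 to 6 and deduced practical rules for choosing the modes to be merged.

Other work concerns uniqueness. Reshaping to order 3 underlies the higher-order Kruskal condition [3], and it preserves uniqueness of generic decompositions in a range of ranks [4]. Lovitz and Petrov [5] gave a criterion with general partitions of the modes and noted that it is unclear whether three blocks suffice for it. The tensor of Brie *et al.* [6], shown to be stable in [1], has collinear columns in three of its four modes. Reductions can also be numerically harmful: algorithms based on projection to a matrix pencil are unstable [7].

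These results concern special factors, generic factors or particular reductions. Here we ask how much the *best* reshaping to order $M$ loses for the *worst* decomposition of rank $R$. To our knowledge, no general upper bound was known. Compactness does not supply one, because the original order is unbounded and the Fisher information may be arbitrarily close to singular.

For real, stable decompositions of rank $R\ge2$ we prove the following.

- Some reshaping of order at most $2R-1$ is stable. A generalization of Brie's tensor needs order $R+1$.
- For $0<\varepsilon\le1$, some reshaping of order $O(R^2\log^6R/\varepsilon)$ increases the CRLB matrix, and hence every CRIB, by a factor of at most $1+\varepsilon$.
- For $\varepsilon\le0.01$, this accuracy for the CRLB matrix may require order at least $R^2/(16\varepsilon)$.
- No rule that ignores the factors, even a random one, has such a guarantee.

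The main tool is a Bernstein-type inequality for the span of $R$ rank-one tensors, which we derive from strong subadditivity of the von Neumann entropy.

Section II defines the loss and states the upper bounds. Section III contains the examples that give the lower bounds, and Section IV lists open problems. The longer proofs are in the appendices.

## II. Presentation of the Bounds

### A. Cramér-Rao bound for a reshaped tensor

Consider the real tensor
$$
\mathcal Y=\sum_{r=1}^R\lambda_rt_r,\qquad t_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(N)},
$$
where $\lambda_r\neq0$ and the $a_r^{(n)}\in H_n=\mathbb R^{I_n}$ are unit vectors, the columns of the factor matrices $\mathbf A_n$. We call $R\ge2$ the rank of the decomposition; its minimality is never used. Each entry is observed with independent Gaussian noise of variance $\sigma^2$. Throughout, $\ell=\lceil\log_2R\rceil$.

For a set $S$ of modes, put
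$$
H_S=\bigotimes_{n\in S}H_n,\qquad t_r^S=\bigotimes_{n\in S}a_r^{(n)},\qquad K_S=\operatorname{span}\{t_1^S,\dots,t_R^S\}.
$$
Let $T_r^S$ be the span of the tensors obtained from $t_r$ by replacing $a_r^{(n)}$, for every $n\in S$, by a vector orthogonal to it. For fixed $r$ these spaces are mutually orthogonal. The first-order changes of the $r$th term form the tangent space $T_r=\bigoplus_{|S|\le1}T_r^S$.

As in [8], we use $(v_1,\dots,v_R)\in T_1\times\dots\times T_R$ as local parameters, which removes the scale ambiguity. The Fisher information is the quadratic form $\sigma^{-2}\|\sum_rv_r\|^2$. The decomposition is *stable* if this form is positive definite, and CRLB denotes its inverse. The quantity $\mathrm{CRIB}(a_r^{(n)})$ of [1] is $\lambda_r^{-2}$ times the trace of the diagonal block of CRLB belonging to $T_r^{\{n\}}$.

A *reshaping* is a partition $\pi$ of the modes, and its *order* is the number of blocks. When each block is regarded as one mode, the tangent space grows to
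$$
T_r^\pi=T_r\oplus E_r^\pi,\qquad E_r^\pi=\bigoplus\{T_r^S:\ |S|\ge2,\ S\text{ lies in a block of }\pi\}.
$$
Call $\pi$ stable if the reshaped decomposition is stable. In that case, let $\mathrm{CRLB}_\pi$ be the diagonal block of its inverse Fisher information belonging to $T_1\times\dots\times T_R$.

For an unmerged mode, $\mathrm{CRLB}_\pi$ gives the CRIB of the reshaped tensor studied in [1]. The whole matrix is the first-order error covariance of the basic procedure of [2], which fits the reshaped tensor by least squares and then projects each term onto the rank-one tensors of the original format.

The *loss* is
$$
L(\pi)=\min\{\gamma:\ \mathrm{CRLB}_\pi\preceq\gamma\,\mathrm{CRLB}\},
$$
with $L(\pi)=\infty$ if $\pi$ is unstable. Thus no CRIB deteriorates by more than $10\log_{10}L(\pi)$ dB. A subsequent refit in the original model is not included in this definition.

### B. The loss as an angle

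Put $T=\sum_rT_r$ and $E^\pi=\sum_rE_r^\pi$. Let $\mu(\pi)$ be the largest cosine between nonzero vectors of these two spaces, or zero if $E^\pi=0$. Equivalently, $1-\mu(\pi)^2$ is the best constant in
$$
\|v+w\|^2\ge(1-\mu(\pi)^2)\|v\|^2,\qquad v\in T,\ w\in E^\pi. \tag{1}
$$
This definition does not require stability.

**Theorem 1:**

1. If $\pi$ is stable, then $L(\pi)=1/(1-\mu(\pi)^2)$.
2. Refining a partition preserves stability and does not increase $\mu$.
3. If $\pi$ results from two successive reshapings with cosines $\mu_1,\mu_2$, then $1-\mu(\pi)^2\ge(1-\mu_1^2)(1-\mu_2^2)$.

**Proof:** The inverse of $\mathrm{CRLB}_\pi$ is a Schur complement, with quadratic form $\sigma^{-2}\min_{w\in E^\pi}\|\sum_rv_r+w\|^2$. This gives item 1. Refinement shrinks every $E_r^\pi$, which gives item 2. In item 3, $E_r^\pi$ is the direct sum of the spaces added in the two steps, so (1) can be applied twice. ∎

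### C. Orders sufficient for stability and for accuracy

**Theorem 2:** For every stable decomposition of rank $R$, there is a set of at most $2R-2$ modes such that merging all the other modes into one block preserves stability. In particular, there is a stable reshaping of order at most $2R-1$.

**Proof:** See Appendix B.

Theorem 2 says only that the loss is finite. The next theorem is the main result.

**Theorem 3:** There is an absolute constant $C$ with the following property. If $M\ge CR^2\ell^6$, then every stable real decomposition of rank $R$ has a reshaping $\pi$ of order at most $M$ that leaves the first mode unmerged and satisfies
$$
L(\pi)\le1+\frac{CR^2\ell^6}{M}.
$$

**Proof:** See Appendices C and D.

The proof never estimates the small eigenvalues of the Fisher information. If the modes are divided into two sets $\mathcal A$ and $\mathcal B$, then $T$ is exactly orthogonal to $K_{\mathcal A}^\perp\otimes K_{\mathcal B}^\perp$, however ill-conditioned the decomposition is. An entropy argument shows that many modes of $\mathcal A$ can be paired with modes of $\mathcal B$ so that the added parameters lie almost inside that space. Merging these pairs reduces the order by a fixed fraction, and the step is repeated.

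## III. Special Cases

### A. A generalization of Brie's tensor

**Theorem 4:** For every $R\ge2$ there is a decomposition of rank $R$ and order $R+1$ whose Fisher information is $\sigma^{-2}I$, and for which every reshaping of lower order is unstable.

**Proof:** Number the modes $0,\dots,R$. Let $\mathbf A_0$ be the $R\times R$ identity. For $n\ge1$, let $a_n^{(n)}=e_2$ and $a_r^{(n)}=e_1$ for $r\ne n$. Terms $r$ and $s$ have orthogonal factors in modes $0,r,s$ and equal factors elsewhere. Changing one factor in each term leaves an orthogonal pair, so $T_r\perp T_s$.

Any two modes lie in some triple $\{0,r,s\}$. Once they are merged, terms $r$ and $s$ differ in at most two blocks. Replacing the factor of $t_r$ in one of these blocks by that of $t_s$ gives a nonzero element of $T_r^\pi\cap T_s^\pi$. ∎

For $R=3$ this is the collinearity pattern of [6].

The same argument shows that $2R-1$ is exact among reshapings with only one merged block. Take $R-1$ disjoint triples of modes. Let $t_R$ have the factor $e_1$ everywhere, and let $t_r$, $r<R$, have $e_2$ on the $r$th triple and $e_1$ elsewhere. This decomposition is stable, but a stable reshaping cannot merge two modes of the same triple.

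### B. Nearly collinear factors

**Theorem 5:** For every $R\ge2$ and every $M$, there is a stable decomposition of rank $R$ and size $2\times\dots\times2$ such that every reshaping of order at most $M$ has
$$
L(\pi)\ge1+\frac{(R-1)^2}{2M+12R^2}.
$$

**Proof:** See Appendix E.

Let $L^*(R,M)$ be the supremum, over stable decompositions of rank $R$, of the least loss at order at most $M$. For $M\ge CR^2\ell^6$, Theorems 3 and 5 give
$$
\frac{R^2}{56M}\le L^*(R,M)-1\le\frac{CR^2\ell^6}{M}. \tag{2}
$$
Theorem 5 also shows that $L^*(R,M)\le1+\varepsilon$ with $\varepsilon\le0.01$ forces $M\ge R^2/(16\varepsilon)$.

### C. Rank 2 tensors

The rate $1/M$ cannot be improved even for a single CRIB. Let $c_n$ be the inner product of the two columns of $\mathbf A_n$. For $I_1=2$ and $c_1=0$, Theorem 6 of [1] reduces to
$$
\mathrm{CRIB}(a_1^{(1)})=\frac{\sigma^2/\lambda_1^2}{1-h^2(1+z)},\qquad h^2=\prod_{n\ge2}c_n^2,\quad z=\sum_{n\ge2}(c_n^{-2}-1).
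$$
Take $c_n^2=e^{-1/(N-1)}$ for $n\ge2$. Then $h^2=1/e$, and $z\to1$ as $N\to\infty$. Merge modes $2,\dots,N$ into at most $M$ blocks containing fractions $x_b$ of them. This preserves $h$ and gives $z=\sum_b(e^{x_b}-1)\ge1+1/(2M)$. For large $N$, the CRIB therefore grows by a factor of at least $1+1/(2M)$.

Rank 2 also shows that the reshaping must depend on the factors. Let $N\ge3$, and let a partition into at most $M$ blocks be drawn without knowledge of the factors. Some mode $n$ is then merged with probability at least $1-M/N$. Give $\mathbf A_n$ the columns $e_1,e_2$, and give every other factor matrix the columns $(1,0)^T$ and $(\cos\theta,\sin\theta)^T$ with small $\theta>0$. This decomposition is stable by the first paragraph of Appendix E.

If $n$ is merged with $n'$, the lines $T_1^{\{n'\}}\subset T$ and $T_2^{\{n,n'\}}\subset E^\pi$ have cosine $\cos^{N-1}\theta$. The loss thus tends to infinity as $\theta\to0$. This agrees with the advice in [2] to leave such a mode unmerged.

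## IV. Conclusions

Every stable real CP decomposition can be reshaped, with a prescribed small loss, to an order that depends only on its rank and on that loss. In the worst case, the necessary order is linear in the rank for stability. For near-preservation of the CRLB matrix it is quadratic, up to logarithms.

Three gaps remain. The exact order for stability lies between $R+1$ and $2R-1$. The factor $\ell^6$ in (2) may be unnecessary. Finally, Theorem 5 concerns the whole CRLB matrix, so a single CRIB might allow a smaller power of $R$. The constant $C$ obtained here is large, and selecting the reshaping from noisy data has not been addressed.

## Appendix A

**Auxiliary inequalities**

An operator on some of the modes acts as the identity on the others. The partial trace over mode $n$ is $\operatorname{tr}_n$.

A density matrix is a positive semidefinite matrix $\rho$ of trace one. Its entropy is $\operatorname{Ent}(\rho)=-\operatorname{tr}\rho\log_2\rho\le\log_2\operatorname{rank}\rho$. Klein's inequality states that $\operatorname{Ent}(\rho)\le-\operatorname{tr}\rho\log_2\tau$ for every density matrix $\tau$ whose range contains that of $\rho$.

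Strong subadditivity [9] states that the marginals of a density matrix satisfy
$$
\operatorname{Ent}(\rho_{XYZ})-\operatorname{Ent}(\rho_{YZ})\le\operatorname{Ent}(\rho_{XY})-\operatorname{Ent}(\rho_Y).
$$
Let $X$ be mode $n$, $Y$ the preceding modes and $Z$ the following ones. Summing over $n$ gives the quantum form of Han's inequality,
$$
\sum_n\big[\operatorname{Ent}(\rho)-\operatorname{Ent}(\operatorname{tr}_n\rho)\big]\le\operatorname{Ent}(\rho). \tag{3}
$$

For a fixed mode $n$, sums over $J$ run over the rotation generators $J=E_{\alpha\beta}-E_{\beta\alpha}$, $\alpha<\beta$, where $E_{\alpha\beta}=e_\alpha e_\beta^T$ acts on $H_n$. For $Z=\sum Z_{\alpha\beta}\otimes E_{\alpha\beta}$, expansion gives
$$
\sum_JJZJ^T=\operatorname{tr}_nZ\otimes I-\sum_{\alpha,\beta}Z_{\beta\alpha}\otimes E_{\alpha\beta}. \tag{4}
$$
If $Z\succeq0$, then $JZJ^T\preceq2E_{\alpha\beta}ZE_{\beta\alpha}+2E_{\beta\alpha}ZE_{\alpha\beta}$. Hence
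$$
\sum_JJZJ^T\preceq2\operatorname{tr}_nZ\otimes I. \tag{5}
$$

We also use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices.

## Appendix B

**Proof of Theorem 2**

The greedy selection below follows Gordon and Schulman [10], who used it to show that $R-1$ rows suffice for a Hadamard extension of full column rank.

Rescale the columns so that the row space $V_n\subset\mathbb R^R$ of each $\mathbf A_n$ contains the all-ones vector $\mathbf 1$. This is possible because some linear form is nonzero on every column, and it does not change the tangent spaces. Let $V_S$ be the row space of $[t_1^S,\dots,t_R^S]$. It is spanned by elementwise products of vectors from the $V_n$, $n\in S$, and $V_\emptyset=\operatorname{span}\{\mathbf 1\}$.

Given a pool of modes, start from $S=\emptyset$ and add modes of the pool one at a time as long as some mode enlarges $V_S$. At the end $|S|\le R-1$, and $V_S$ is invariant under elementwise multiplication by $V_n$ for every unused mode $n$ of the pool.

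With all modes as the pool, this gives a set $S_1$ with $V_{S_1}=V_{\{1,\dots,N\}}$. That space is $\mathbb R^R$, because stability makes the $t_r$ independent. With the remaining modes as the pool, it gives a set $S_2$. Let $G$ be the set of modes still unused, and let $\pi$ merge $G$.

Suppose that $\sum_su_s=0$ with $u_s\in T_s^\pi$, and fix $r$. Write
$$
u_r=u'\otimes t_r^G+t_r^{S_1\cup S_2}\otimes y,\qquad y\perp t_r^G,
$$
where the first summand lies in $T_r$. Choose $f_1\in H_{S_1}$ with $\langle f_1,t_s^{S_1}\rangle=\delta_{rs}$.

Whenever $t_s^G\ne t_r^G$, some $V_n$ with $n\in G$ contains a vector equal to 1 at $r$ and 0 at $s$. By invariance, the product of these vectors lies in $V_{S_2}$. So there is $f_2\in H_{S_2}$ with $\langle f_2,t_r^{S_2}\rangle=1$ and $\langle f_2,t_s^{S_2}\rangle=0$ for all such $s$.

Put $\phi=f_1\otimes f_2\otimes y$. For $s\ne r$, at least two of its three factors are orthogonal to the corresponding parts of $t_s$, so $\phi\perp T_s^\pi$. Therefore $0=\langle\phi,u_r\rangle=\|y\|^2$, and $u_r\in T_r$. This holds for every $r$, so the original stability forces all $u_r$ to vanish. ∎

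## Appendix C

**A Bernstein-type inequality**

In this appendix all factor matrices have full column rank. Fix a set $S$ of at least two modes, and let $P=P_S$ be the orthogonal projector onto $K_S$.

Let $q_1,\dots,q_R$ be the Gram–Schmidt orthonormalization of $t_1^S,\dots,t_R^S$, and let $\Pi_j$ project onto the span of the first $j$ of them. For $n\in S$, let $Q_{n,j}$ be the corresponding projector for $S-n=S\setminus\{n\}$. Put
$$
d_n(j)=\sum_{k>j}\|Q_{n,j}q_k\|^2,\qquad\nu(S,n)=\sum_{j=1}^{R-1}d_n(j).
$$

**Lemma 1:** For $1\le j<R$ we have $\sum_{n\in S}d_n(j)\le2R\ell$. Consequently, $\sum_{n\in S}\nu(S,n)\le2R^2\ell$.

**Proof:** Consider the density matrices
$$
\rho=\frac{\Pi_j+\Pi_R}{R+j}\ \text{ on }H_S,\qquad\tau=\frac{Q_{n,j}+Q_{n,R}}{R+j}\ \text{ on }H_{S-n}.
$$
We have $\operatorname{Ent}(\rho)=\log_2(R+j)-2j/(R+j)$. The range of $\operatorname{tr}_n\rho$ lies in that of $\tau$, and $Q_{n,j}q_k=q_k$ for $k\le j$. Klein's inequality gives
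$$
\operatorname{Ent}(\operatorname{tr}_n\rho)\le\log_2(R+j)-\operatorname{tr}(\rho Q_{n,j})=\operatorname{Ent}(\rho)-\frac{d_n(j)}{R+j}.
$$
Now apply (3) and $\operatorname{Ent}(\rho)\le\ell$. ∎

For $n\in S$, define an oblique projector on $K_{S-n}\otimes H_n$ by
$$
F(t_r^{S-n}\otimes y)=\langle a_r^{(n)},y\rangle\,t_r^S .
$$
Its range is $K_S$, and its kernel is
$$
U_{S,n}=\operatorname{span}\{t_r^{S-n}\otimes y:\ 1\le r\le R,\ y\perp a_r^{(n)}\}.
$$
Let $D_{S,n}$ be the orthogonal projector onto $U_{S,n}$, and define
$$
X_{S,n}=PD_{S,n}P,\qquad g(S,n)^2=\max\{\|\operatorname{tr}_n(F^TF)\|,\ \|\operatorname{tr}_n(FF^T)\|\}.
$$
Thus $X_{S,n}$ measures how much a change of the factors in mode $n$ resembles a change of the weights $\lambda_r$.

**Lemma 2:**

1. Neither $g(S,n)$ nor $\|X_{S,n}\|$ increases when $S$ is enlarged.
2. If $\nu(S,n)\le1/64$, then $g(S,n)\le2$ and $\|X_{S,n}\|\le41\,\nu(S,n)$.
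3. With $\Lambda=128R\ell^3$,
$$
\sum_{n\in S:\ g(S,n)\le2}X_{S,n}\preceq\Lambda I .
$$

Item 3 is analogous to the Bernstein inequalities for sums of shifted Gaussians [11].

**Proof:** Write $F=\sum F_{\alpha\beta}\otimes E_{\alpha\beta}$. The block $F_{\alpha\beta}$ multiplies $t_r^{S-n}$ by the product of coordinates $\alpha$ and $\beta$ of $a_r^{(n)}$. The number $g=g(S,n)$ is the larger of the norms of the maps
$$
y\mapsto(F_{\alpha\beta}y)_{\alpha,\beta}\qquad\text{and}\qquad(y_{\alpha\beta})\mapsto\sum F_{\alpha\beta}y_{\alpha\beta}. \tag{6}
$$

*Item 1.* Enlarging $S$ replaces each block by a restriction of $F_{\alpha\beta}\otimes I$, so the norms in (6) cannot grow. It also replaces $K_S$ and $U_{S,n}$ by subspaces of their tensor products with the added modes. Hence their largest squared cosine, which is $\|X_{S,n}\|$, cannot grow.

*Comparison with rotations.* Put $Y_n=\sum_J(PJP)^T(PJP)$. Since $F_{\alpha\beta}=F_{\beta\alpha}$ and $\operatorname{tr}_nF=I$, identity (4) gives $I-F=\sum_JJFJ^T$. For $x\in K_S$ and $y\in K_{S-n}\otimes H_n$, the Cauchy–Schwarz inequality and (5) yield
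$$
\langle x,(I-F)y\rangle^2=\Big(\sum_J\langle PJ^Tx,FJ^Ty\rangle\Big)^2\le\langle x,Y_nx\rangle\cdot2g^2\|y\|^2 .
$$
Let $\Theta=F-P=-P(I-F)$. Since $(I-F)D_{S,n}=D_{S,n}$, we obtain
$$
X_{S,n}=\Theta D_{S,n}\Theta^T\preceq\Theta\Theta^T\preceq2g^2Y_n. \tag{7}
$$
Moreover $\Theta P=0$, so $FF^T=P+\Theta\Theta^T$. In particular, the squared Frobenius norm of $F$ is $R+\|\Theta\|_{\rm F}^2$.

Let $q_1',\dots,q_R'$ be the Gram–Schmidt basis of $K_{S-n}$. In this basis all $F_{\alpha\beta}$ are upper triangular. Their diagonal parts give maps of norm one in (6) and have total squared Frobenius norm $R$. Their strictly upper parts therefore have total squared Frobenius norm $\|\Theta\|_{\rm F}^2$. By the triangle inequality and (7),
$$
g\le1+\|\Theta\|_{\rm F}\le1+g\sqrt{2\operatorname{tr}Y_n}. \tag{8}
$$

Next, put $b=\|\operatorname{tr}_nP\|$. The operator $\operatorname{tr}_n\Pi_j$ has norm at most $b$, and its range lies in that of $Q_{n,j}$. By (5),
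$$
\sum_J\|\Pi_jJq_k\|^2\le2b\,\|Q_{n,j}q_k\|^2. \tag{9}
$$

*Item 2.* Abbreviate $\nu=\nu(S,n)$ and expand $q_k=\sum_{i\le k}q_i'\otimes y_{ik}$. Then $\|y_{kk}\|\le1$ and $\sum_{i<k}\|y_{ik}\|^2\le d_n(k-1)$ for $k\ge2$. If $B_\alpha$ is the matrix of the $\alpha$th coordinates of the $y_{ik}$, then $\operatorname{tr}_nP=\sum_\alpha B_\alpha B_\alpha^T$. Separating the diagonal parts again gives $\sqrt b\le1+\sqrt\nu\le9/8$.

Each $PJP$ is real and antisymmetric, so it has zero diagonal. Thus (9) gives
$$
\operatorname{tr}Y_n=2\sum_{k\ge2}\sum_J\|\Pi_{k-1}Jq_k\|^2\le4b\nu\le\tfrac{81}{16}\nu<\tfrac18 .
$$
Now (8) implies $g\le2$, and (7) implies $\|X_{S,n}\|\le8\operatorname{tr}Y_n\le41\nu$.

*Item 3.* Let $n$ range over the modes with $g\le2$. For these, $P\preceq FF^T$ gives $b\le4$. By (9) and Lemma 1, for every $j$,
$$
\sum_{i\le j<k}\ \sum_{n,J}\langle q_i,Jq_k\rangle^2\le16R\ell. \tag{10}
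$$
Regard the map $\Phi:x\mapsto(PJx)_{n,J}$ on $K_S$ as an $R\times R$ matrix with vector entries and zero diagonal. We use the standard dyadic decomposition of a triangular matrix. Assign entry $(i,k)$ to the most significant binary digit in which $i-1$ and $k-1$ differ. This splits $\Phi$ into $\ell$ parts.

Each part consists of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Each rectangle, or its transpose, lies in some region $i\le j<k$. By (10), each part has norm at most $4\sqrt{R\ell}$. Hence $\|\sum_nY_n\|=\|\Phi\|^2\le16R\ell^3$, and (7) completes the proof. ∎

## Appendix D

**Proof of Theorem 3**

**Lemma 3:** There is an absolute constant $C_1\ge1$ with the following property. If all factor matrices have full column rank and $N\ge C_1R^2\ell^6$, then at least $N/10$ disjoint pairs of modes can be merged with $\mu^2\le C_1R^2\ell^6/N$.

**Proof:** We take $C_1$ large enough for all the numerical inequalities below.

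*Selection of the modes.* Draw, uniformly at random, four disjoint sets $S_1,\dots,S_4$ of size $\lfloor N/8\rfloor$ and one further mode $n$. Given $S_i\cup\{n\}$, the mode $n$ is uniform in that set. By Lemma 1,
$$
\mathbb E\sum_{i=1}^4\nu(S_i\cup\{n\},n)\le64R^2\ell/N .
$$
Fix sets $S_i$ for which the average over $n$ obeys this bound. At least $N/2$ modes remain. By Markov's inequality, at least $N/4$ of them have a sum of at most $128R^2\ell/N\le1/64$. Call these modes *light*.

By Lemma 2, for every light $n$ and every set $S$ containing $n$ and one of the $S_i$,
$$
g(S,n)\le2,\qquad\|X_{S,n}\|\le\eta:=41\cdot128\,R^2\ell/N. \tag{11}
$$

Put $k=\lfloor N/32\rfloor$, so that $4k\ge N/10$. Choose two disjoint sets of $4k$ light modes each, called left and right. Let $\mathcal A$ consist of $S_1$, $S_2$ and the left modes, and let $\mathcal B$ be its complement.

*Selection of the pairs.* Let $\mathcal M$ be a uniformly random perfect matching between the left and right modes. Split it uniformly at random into halves $\mathcal M'$ and $\mathcal M''$.

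Let $\mathcal A'$ consist of $S_1$ and the left modes of $\mathcal M'$, and let $\mathcal B'$ consist of $S_3$ and its right modes. Define $\mathcal A''$ and $\mathcal B''$ in the same way from $S_2$, $S_4$ and $\mathcal M''$. Put
$$
\kappa'=\Big\|\sum_{(n,m)\in\mathcal M'}X_{\mathcal A',n}\otimes X_{\mathcal B',m}\Big\|,
$$
and define $\kappa''$ likewise. We bound their expectations by the method of Ahlswede and Winter [12].

Condition on $\mathcal A'$ and $\mathcal B'$, and list the summands in random order as $Z_1,\dots,Z_{2k}$. They act on the $R^2$-dimensional space $K_{\mathcal A'}\otimes K_{\mathcal B'}$, and $0\preceq Z_i\preceq\eta I$.

For $i\le k$, given the earlier pairs, the two modes of the $i$th pair are independent and uniform in sets of size greater than $k$. By (11) and item 3 of Lemma 2, the conditional mean of $Z_i$ is at most $(\Lambda/k)^2I$. Since $e^{Z_i/\eta}\preceq I+2Z_i/\eta$, repeated use of the Golden–Thompson inequality gives
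$$
\mathbb E\operatorname{tr}\exp\Big(\sum_{i\le k}Z_i/\eta\Big)\le R^2\exp\frac{2\Lambda^2}{\eta k}.
$$
By Jensen's inequality, $\mathbb E\|\sum_{i\le k}Z_i\|\le2\eta\ln R+2\Lambda^2/k$. The last $k$ summands have the same joint distribution as the first $k$, and the argument also applies to $\kappa''$. Thus
$$
\mathbb E(\kappa'+\kappa'')\le\kappa:=8\eta\ln R+8\Lambda^2/k=O(R^2\ell^6/N).
$$
Fix a matching $\mathcal M$ for which the expectation over the split alone is at most $\kappa$. Let $\pi$ merge its pairs.

*Cross terms.* Write $w\in E^\pi$ as $w=\sum_{p\in\mathcal M}w_p$ with $w_p\in\sum_rT_r^p$, and put $W=\sum_p\|w_p\|^2$. We claim that
$$
\Big|\sum_{p\ne p'}\langle w_p,Qw_{p'}\rangle\Big|\le\kappa W\qquad\text{for }Q\in\{I,P_{\mathcal A},P_{\mathcal B}\}. \tag{12}
$$

The proof uses decoupling, as in [13]. For a given split, let $w',w''$ and $W',W''$ be the corresponding partial sums. Put $P'=P_{\mathcal A'}P_{\mathcal B'}$ and $P''=P_{\mathcal A''}P_{\mathcal B''}$.

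The terms of $w'$ leave the factors in $\mathcal A''\cup\mathcal B''$ unchanged, so $P''w'=w'$. Similarly $P'w''=w''$. The projectors $P',P'',Q$ commute, because any two of the mode sets involved are disjoint or nested. Hence
$$
\langle w',Qw''\rangle=\langle P'w',QP''w''\rangle .
$$

For $p=(n,m)\in\mathcal M'$ we have $w_p=D_{\mathcal A',n}D_{\mathcal B',m}w_p$. The block row formed by the operators $P'D_{\mathcal A',n}D_{\mathcal B',m}$ has squared norm $\kappa'$. So $\|P'w'\|^2\le\kappa'W'$, and likewise $\|P''w''\|^2\le\kappa''W''$. It follows that
$$
|\langle w',Qw''\rangle|\le\sqrt{\kappa'\kappa''W'W''}\le(\kappa'+\kappa'')W/4 .
$$
Every ordered pair $p\ne p'$ falls in $\mathcal M'\times\mathcal M''$ with the same probability, which is at least $1/4$. Averaging over the split proves (12).

*The angle.* Taking $Q=I$ in (12) gives $\|w\|^2\ge(1-\kappa)W$. For $p=(n,m)$ we have $w_p=D_{\mathcal A,n}w_p$, so (11) gives $\|P_{\mathcal A}w_p\|^2\le\eta\|w_p\|^2$. With (12), this yields $\|P_{\mathcal A}w\|^2\le(\eta+\kappa)W$. The same bound holds for $\mathcal B$.

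A change in one mode leaves either $\mathcal A$ or $\mathcal B$ untouched. Therefore $T$ lies in the sum of the ranges of the commuting projectors $P_{\mathcal A}$ and $P_{\mathcal B}$, and the projector onto $T$ is at most $P_{\mathcal A}+P_{\mathcal B}$. Consequently
$$
\mu(\pi)^2\le\frac{2(\eta+\kappa)}{1-\kappa}\le\frac{C_1R^2\ell^6}{N}.\qquad∎
$$

*Completion of the proof.* Take $C=40C_1$ and $M'=M-2R\ge M/2$.

Suppose first that all factor matrices have full column rank. Merging modes preserves this property. Apply Lemma 3 repeatedly while the current order $N_i$ exceeds $M'$. Since $N_{i+1}\le0.9N_i$, the sum of $1/N_i$ over these steps is at most $10/M'$. By item 3 of Theorem 1, the resulting partition $\pi_1$, of order at most $M'$, satisfies
$$
\mu(\pi_1)^2\le\delta:=20C_1R^2\ell^6/M\le1/2. \tag{13}
$$

In general, pad the factors with zeros so that all $I_n\ge R$, and approximate the factor matrices by matrices of full column rank. There are finitely many partitions, so a single $\pi_1$ satisfies (13) along a subsequence. The orthogonal projectors onto the individual spaces $T_r^S$ depend continuously on the factors. Hence the inequality
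$$
\Big\|\sum_r(v_r+w_r)\Big\|^2\ge(1-\delta)\Big\|\sum_rv_r\Big\|^2,\qquad v_r\in T_r,\ w_r\in E_r^{\pi_1},
$$
passes to the limit. It also restricts to the unpadded spaces, so (13) holds for the given decomposition.

Finally, split off from $\pi_1$, as singletons, the first mode and the at most $2R-2$ modes of Theorem 2. The resulting partition $\pi$ has at most $M$ blocks. It refines both $\pi_1$ and the stable partition of Theorem 2. By Theorem 1 it is stable, and
$$
L(\pi)\le\frac1{1-\delta}\le1+2\delta=1+\frac{CR^2\ell^6}{M}.\qquad∎
$$

## Appendix E

**Proof of Theorem 5**

A decomposition is stable if $N\ge2R-1$ and no factor matrix has parallel columns. To see this, suppose that $\sum_sv_s=0$ with $v_s\in T_s$, and fix $r$ and $n$. Assign two private modes other than $n$ to each $s\ne r$. In these modes take vectors orthogonal to the factor of term $s$ but not to that of term $r$. Take any $y$ in mode $n$, and the factors of term $r$ in the remaining modes. The resulting product is orthogonal to every $T_s$ with $s\ne r$, and hence to $v_r$. Varying $n$ and $y\perp a_r^{(n)}$ shows that $v_r$ is a multiple of $t_r$. Taking $y=a_r^{(n)}$ then gives $v_r=0$.

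Let $N=2Mk$ with $k$ large, and in every mode take
$$
a_r^{(n)}=\big(\cos((r-1)\theta),\ \sin((r-1)\theta)\big)^T
$$
with $\theta>0$ small. This decomposition is stable.

Any partition into at most $M$ blocks admits $M$ disjoint sets $G_1,\dots,G_M$ of $k$ modes, each lying inside a block. By the symmetry of the modes, the following calculation does not depend on which sets these are.

Let $x_1,\dots,x_N$ be independent uniform signs, and put $s=\sum_nx_n$. Represent $(\alpha,\beta)^T$ in mode $n$ by the function $\alpha+\mathrm i\beta x_n$. Taking products embeds the tensor space isometrically in the complex $L^2$ space of the signs. The term $t_r$ becomes $e^{\mathrm i(r-1)\theta s}$, and a quarter turn in mode $n$ becomes multiplication by $\mathrm ix_n$. Thus, if $v$ is in the real span of the $t_r$ and $n\ne m$ lie in one block, then $x_nx_mv\in E^\pi$.

Let $f$ be the Hermite polynomial of degree $R-1$, normalized in $L^2$ of the standard Gaussian measure. For $j<R$, the real span of the $t_r$ contains $((e^{\mathrm i\theta s}-1)/\theta)^j$, which tends to $(\mathrm is)^j$ as $\theta\to0$. Since $f$ has the parity of $R-1$, this span contains vectors
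$$
v_\theta\longrightarrow\mathrm i^{R-1}f(z),\qquad z=s/\sqrt N .
$$
Put $\xi_j=k^{-1/2}\sum_{n\in G_j}x_n$. Then
$$
v_\theta\in T,\qquad w_\theta=\sum_{j=1}^M(\xi_j^2-1)\,v_\theta\in E^\pi .
$$

Let $\theta\to0$ and then $k\to\infty$. The variables $z,\xi_1,\dots,\xi_M$ become jointly Gaussian, with convergence of all moments. In the limit,
$$
u=M^{-1/2}\sum_j\xi_j=\frac{z+\zeta}{\sqrt2},\qquad\sum_j(\xi_j^2-1)=u^2-1+\chi,
$$
where $z,\zeta,\chi$ are independent, $z$ and $\zeta$ are standard Gaussian, and $\chi$ has mean zero and variance $2(M-1)$.

The Hermite recurrence gives $\mathbb Ez^2f(z)^2=2R-1$ and $\mathbb Ez^4f(z)^2=6R^2-6R+3$. Therefore
$$
\|v_\theta\|^2\to1,\qquad\langle v_\theta,w_\theta\rangle\to\tfrac12\,\mathbb E(z^2-1)f(z)^2=R-1 .
$$
Since $(u^2-1)^2\le2z^4+2\zeta^4+1$, we also have
$$
\lim\|w_\theta\|^2\le2(M-1)+12R^2-12R+13<2M+12R^2 .
$$

Hence, for sufficiently large $k$ and then sufficiently small $\theta$, every reshaping of order at most $M$ has $\mu(\pi)^2\ge(R-1)^2/(2M+12R^2)$. If $\pi$ is stable, Theorem 1 gives $L(\pi)\ge1+\mu(\pi)^2$. Otherwise $L(\pi)=\infty$. ∎
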